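# A Short Proof of Identifiability for Linear Mixed Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Linear Mixed causal model (LiM) describes continuous variables by linear equations and binary variables by logistic regressions. Zeng, Shimizu, Matsui and Sun showed that a restricted LiM is identifiable from its observational distribution. Their proof imports two substantial results: the identifiability of linear non-Gaussian models, which rests on the Darmois–Skitovich theorem, and a graphical reduction from many variables to two. In this paper, we give a self-contained proof that needs neither. One application of Bayes' rule, followed by one limit, settles every pair that contains a continuous variable. Such a pair, or a binary one, is then read off from a topological order. The proof uses no characteristic functions, derivatives, moments or d-separation, and it needs only part of the original hypotheses.

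**Keywords:** causal discovery, mixed data, identifiability, density ratio

## 1. Introduction

Causal discovery asks when a causal graph can be recovered from observations alone. Conditional independences determine the graph at best up to Markov equivalence, so a unique answer requires assumptions on the structural equations. For continuous data, a standard choice is the Linear Non-Gaussian Acyclic Model (LiNGAM) (Shimizu et al., 2006).

Many data sets, however, contain both continuous and binary variables. Wei et al. (2018) proved bivariate identifiability for a model that combines logistic regressions with Laplace errors. Zeng et al. (2022) replaced the Laplace law by a tail condition on the error density and treated any number of variables. Their Theorem 5 is our subject. Later work concerns other models, including mixed additive noise models (Yao et al., 2025), continuous–discrete pairs oriented by the monotonicity of a density ratio (Maeda et al., 2025), and ordinal–exponential family edges in a known skeleton (Mishra and Mitra, 2026).

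The only earlier proof of the theorem that we know is the original one. It treats binary pairs and mixed pairs directly, and cites the two harder steps. For continuous pairs it invokes LiNGAM, and through it the Darmois–Skitovich characterization of the Gaussian law (see Forré, 2026, for a recent account of LiNGAM identifiability). For the passage to many variables it invokes the reduction of Peters et al. (2011, 2014). As proved in Peters et al. (2011, Section 3), that reduction has four cases, one of which requires a d-separation argument in an augmented graph.

In this paper, we replace both steps by short direct arguments. Our contributions are as follows:

(i) We show that the tail condition, which the theorem assumes anyway, also settles continuous pairs. If such a pair could be reversed, one marginal density would satisfy $u(x+1)=\kappa u(x)$, which no probability density does.

(ii) We find the pair to be compared, together with its conditioning set, by a single choice with no case distinction.

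Several ingredients are borrowed. Sending the continuous variable to infinity is how Zeng et al. (2022), following Wei et al. (2018), treat a mixed pair, and our computation for binary pairs is essentially theirs. Testing two conditional densities against each other through ratios and integrability is classical (Arnold and Press, 1989). Tails have also been used, in a different way, to orient linear models with regularly varying errors (Gnecco et al., 2021). Deleting common sinks and then selecting a latest node in the rival graph are ideas of Peters et al. (2011), who also do without faithfulness. We change the set from which that node is selected and the set on which we condition.

## 2. Preliminary and Model Definition

Each of the variables $x_1,\dots,x_p$ is either continuous or binary. Densities and the term "almost every" (a.e.) refer to Lebesgue measure on $\mathbb R$, counting measure on $\{0,1\}$, and their products. We write $\mathrm{pa}(i)$, $\mathrm{ch}(i)$ and $\mathrm{nd}(i)$ for the parents, children and non-descendants of a node $i$, with $i\notin\mathrm{nd}(i)$. A sink is a node without children.

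**A1.** The variables are the nodes of a directed acyclic graph $\mathcal G$. Node $i$ has an error $e_i$ and a linear predictor
$$\eta_i=c_i+\sum_j b_{ij}x_j,$$
where $b_{ij}\neq0$ exactly when $j\in\mathrm{pa}(i)$. The errors are mutually independent.

**A2.** If $x_i$ is continuous, then $x_i=\eta_i+e_i$, and $e_i$ has a positive density $f_i$ on $\mathbb R$.

**A3.** If $x_i$ is binary, then $x_i=1$ exactly when $\eta_i+e_i>0$, and $e_i$ is standard logistic.

**Definition 1 (LiM)** *A model satisfying A1–A3 is a LiM. The mechanism of $x_i$ is the conditional density*
$$K_i=\begin{cases} f_i(x_i-\eta_i), & x_i \text{ continuous},\\[2pt] \exp(x_i\eta_i)/(1+\exp\eta_i), & x_i\text{ binary}.\end{cases}$$
*A class of LiMs is identifiable if any two members with the same distribution have the same mechanisms a.e.*

A mechanism determines its coefficients $b_{ij}$. Indeed, $\eta_i$ is the conditional log-odds in the binary case, and the conditional median up to an additive constant in the continuous case. Identifiability therefore includes recovery of the graph.

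The joint density $\prod_iK_i$ is positive. Since the non-descendants of $i$ are functions of errors other than $e_i$,
$$K_i \text{ is the conditional density of } x_i \text{ given } x_{\mathbf T}\quad\text{whenever}\quad \mathrm{pa}(i)\subseteq\mathbf T\subseteq\mathrm{nd}(i). \tag{1}$$

## 3. Identifiability Conditions of the LiM

We first treat two variables and then reduce the general case to this one.

### 3.1. Bivariate cases

We use the following part of Condition 1 of Zeng et al. (2022).

**Condition 1** *For each continuous mechanism, with error density $f$, and each of its coefficients $b$, the ratio $f(t)/f(t-b)$ has a finite non-zero limit as $t\to+\infty$.*

The requirement is automatic for $b=0$, and it is unaffected by translating $f$.

**Lemma 2** *Let $h$ be a probability density on $\mathbb R$, and let $a,\kappa$ be constants. If $h(t+a)=\kappa h(t)$ for a.e. $t$, then $a=0$.*

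**Proof** Integration gives $\kappa=1$. If $a\ne0$, the intervals $[n|a|,(n+1)|a|)$, $n\in\mathbb Z$, all have the same mass, so the total mass is $0$ or $\infty$. ■

**Theorem 3** *Let $(x,y)$ have a positive joint density. Suppose that $y$ given $x$ follows a LiM mechanism with coefficient $b$, that $x$ given $y$ follows a LiM mechanism with coefficient $d$, and that Condition 1 holds.*

*(a) If at least one variable is continuous, then $b=d=0$.*

*(b) If both variables are binary, then $b=d$.*

**Proof** (a) By symmetry, let $y$ be continuous. Absorbing the intercept into the error density, write its mechanism as $f(y-bx)$, and let $\lambda$ be the limit in Condition 1. Let $q(x\mid y)$ be the mechanism of $x$, with predictor $c+dy$, and let $u,v$ be the marginal densities of $x,y$. Then
$$v(y)\,q(x\mid y)=u(x)\,f(y-bx)\quad\text{a.e.}$$
Divide this identity at $x+1$ by the same identity at $x$, taking $x=0$ if $x$ is binary. For a.e. $x$ we obtain
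$$\frac{q(x+1\mid y)}{q(x\mid y)}=\frac{u(x+1)}{u(x)}\cdot\frac{f(y-bx-b)}{f(y-bx)}\;\xrightarrow[\,y\to+\infty\,]{}\;\frac{u(x+1)}{\lambda\,u(x)}\in(0,\infty). \tag{2}$$
Here $y$ avoids a null set, which may depend on $x$. A limit taken outside a null set is unique and is unchanged by translating $y$.

Suppose that $d\neq0$.

i) If $x$ is binary, the left side of Eq. (2) is $\exp(c+dy)$. This tends to $0$ or $\infty$, a contradiction.

ii) If $x$ is continuous, the left side of Eq. (2) is a function of $x-dy$ alone. Changing $x$ then amounts to translating $y$, so the limit does not depend on $x$. Thus $u(x+1)/u(x)$ is a.e. constant, contradicting Lemma 2.

Hence $d=0$, and the left side of Eq. (2) does not depend on $y$. It follows that $f(t-b)/f(t)$ is a.e. constant, and Lemma 2 gives $b=0$.

(b) With $\pi_{kl}=P(x=k,y=l)$, both $b$ and $d$ equal $\log\dfrac{\pi_{11}\pi_{00}}{\pi_{10}\pi_{01}}$. ■

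For a binary pair, Zeng et al. (2022, Theorem 2) assume equal baselines and different marginals:
$$P(x=1\mid y=0)=P(y=1\mid x=0),\qquad P(x=1)\neq P(y=1). \tag{3}$$
No positive table $(\pi_{kl})$ satisfies Eq. (3). Equal baselines give $\pi_{10}/\pi_{00}=\pi_{01}/\pi_{00}$, and therefore
$$P(x=1)-P(y=1)=\pi_{10}-\pi_{01}=0. \tag{4}$$
This is the contradiction on which their binary case rests. We discuss its interpretation in Remark 7.

### 3.2. From bivariate to multivariate cases

The restricted model imposes the bivariate hypotheses on each edge after conditioning. Call a set $\mathbf S$ *admissible* for an edge $j\to i$ if
$$\mathrm{pa}(i)\setminus\{j\}\subseteq\mathbf S\subseteq\mathrm{nd}(i)\setminus\{j\}.$$

**Definition 4 (Restricted LiM)** *A LiM is restricted if it satisfies Condition 1 and the following holds. For every edge $j\to i$ between binary variables and every admissible $\mathbf S$, there is a value $s$ such that the distribution of $(x_i,x_j)$ given $x_{\mathbf S}=s$ is positive and satisfies Eq. (3).*

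Primes refer to the second of two models.

**Theorem 5** *Let two LiMs satisfy Condition 1 and generate the same distribution. If their mechanisms are not all the same, then there are binary variables $x_i,x_j$, with $j\to i$ in $\mathcal G$ and $i\to j$ in $\mathcal G'$, and a set $\mathbf S$ admissible for both edges. In particular, the restricted LiM is identifiable.*

**Proof** Suppose that a node is a sink in both graphs. By Eq. (1), each of its two mechanisms is its conditional density given all other variables, so they agree. Deleting the node leaves two LiMs that have the same distribution and still differ. It changes no parent set or directed path among the other nodes. We may therefore assume that the graphs have no common sink.

Let $i$ be a sink of $\mathcal G$, so that $\mathrm{ch}'(i)\neq\emptyset$. Fix a topological order of $\mathcal G'$, and define
$$j:=\text{the last node of } \mathrm{pa}(i)\cup\mathrm{ch}'(i),\qquad \mathbf S:=\{\text{nodes before } j\}\setminus\{i\}.$$
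Since $i$ precedes its children in $\mathcal G'$, it precedes $j$. We have
$$\mathrm{pa}(i)\subseteq\mathbf S\cup\{j\}\subseteq\mathrm{nd}(i),\qquad \mathrm{pa}'(j)\subseteq\mathbf S\cup\{i\}\subseteq\mathrm{nd}'(j). \tag{5}$$
The first chain holds by the choice of $j$ and because $i$ is a sink of $\mathcal G$. The second holds because $\mathbf S\cup\{i\}$ is the set of all nodes before $j$.

By Eqs. (1) and (5), the marginal densities of the common distribution satisfy
$$P(x_j,x_{\mathbf S})\,K_i=P(x_i,x_j,x_{\mathbf S})=P(x_i,x_{\mathbf S})\,K'_j\quad\text{a.e.} \tag{6}$$
Fixing $x_{\mathbf S}=s$ changes only the intercepts of $K_i$ and $K'_j$. By Fubini's theorem, for a.e. $s$ the conditional distribution of $(x_i,x_j)$ thus meets the hypotheses of Theorem 3, with coefficients $b_{ij}$ and $b'_{ji}$.

At least one of these coefficients is non-zero, since $j\in\mathrm{pa}(i)\cup\mathrm{ch}'(i)$. By Theorem 3(a) both variables are binary, and by Theorem 3(b) both coefficients are non-zero. Hence $j\to i$ in $\mathcal G$ and $i\to j$ in $\mathcal G'$, and Eq. (5) shows that $\mathbf S$ is admissible for both edges.

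If the models are restricted, Definition 4 applied to this edge and this $\mathbf S$ yields a positive table satisfying Eq. (3), which contradicts Eq. (4). ■

The proof is complete. Two remarks compare the statement with the original one.

**Remark 6 (Strength of the result)** Theorem 5 contains Theorem 5 of Zeng et al. (2022) and, for $p=2$, their Theorem 2. Their Definition 4 requires non-vanishing error densities[^1] and imposes the bivariate hypotheses, including Condition 1, on every edge. Their faithfulness assumption implies that edges have non-zero coefficients. Every model covered by their theorem is therefore restricted in our sense.

We make no further use of faithfulness. Nor do we use the limit at $-\infty$, or any tail or non-Gaussianity condition on root errors or on the conditional distribution of a cause.

**Remark 7 (The binary hypothesis)** By Eq. (4), hypothesis (3), read literally, excludes edges between binary variables. Footnote 3 of Zeng et al. (2022) suggests a milder reading that allows such edges: the marginals must differ, and a rival model that reverses the edge must keep the same intercept.

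Theorem 5 gives identifiability under this reading too. For the pair and the set $\mathbf S$ that it provides, Eq. (6) shows that the intercepts of $K_i$ and $K'_j$ at $x_{\mathbf S}=s$ are the log-odds of the two baselines in Eq. (3).[^2] If the intercepts agree, Eq. (4) again contradicts the difference of the marginals at $s$.

Definitions 3 and 4 of that paper refer to the bivariate assumptions without listing them again. We count Eq. (3) among them, as its proof does when it invokes its Theorem 2, and the theorem would be false otherwise. To see this, take three binary variables with
$$P(x_1,x_2,x_3)=\tfrac1{44}\,2^{x_1x_2}\,3^{x_1x_3}\,5^{x_2x_3}.$$
This distribution is positive, is faithful to every complete acyclic graph, and has the distinct marginals $36/44$, $38/44$ and $39/44$. Yet it is a LiM in both of the orders $(3,1,2)$ and $(3,2,1)$. The last variable even has intercept $0$ in both. So the two parts of Eq. (3) must be imposed at the same conditioning value, as in Definition 4.

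[^1]: The uniform, exponential and Gamma laws, which they mention after their Condition 1, do not meet this requirement. These laws lie outside both their theorem and ours.

[^2]: If $\mathbf S$ contains continuous variables, conditional probabilities at a single value $s$ refer here to the version that is continuous in $s$. It exists because the table is determined by its conditional odds, which by Eq. (6) are exponentials of affine functions of $s$.

## 4. Conclusions

We proved the identifiability of the restricted LiM from Bayes' rule, one limit and a topological order. The proof also shows that, under Condition 1, two different models with the same distribution must disagree on the direction of an edge between binary variables.

The short treatment of continuous pairs depends on Condition 1, so it does not reprove LiNGAM identifiability for arbitrary non-Gaussian errors. It would be interesting to know whether a similar argument covers error densities with zeros, or discrete variables with more than two categories.
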